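\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sf}{\mathbf{S}_f}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}

\title{On the Exact Scope of the Dual Characterization of\\ Error Bounds in Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Th\'era and Yao characterized local error bounds of a convex-composite inequality $g(\psi(x))\le0$ by Fr\'echet normals and subgradients at its solutions, assuming that the derivative of $\psi$ is surjective. We find the weakest condition on the range of the derivative under which this characterization is valid. The condition involves subgradients of $g$ at infeasible points only, and it is strictly weaker than Robinson's condition for the domain of $g$. When it holds, the dual criterion gives the exact error bound modulus. When it fails, some inner mapping satisfies the criterion without producing an error bound. The positive part follows from an estimate of the modulus for general lower semicontinuous functions on an Asplund space, in which no regularity is required at the solutions. We also show that, for Lipschitz outer functions and in the presence of an additive convex-composite term, convexity can be relaxed exactly to approximate convexity.
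\end{abstract}

\section{Introduction}

The purpose of this paper is to determine when a local error bound for an inequality $f(x)\le0$ can be recognized from normals and subgradients at its solutions. An error bound estimates the distance to the solution set by a multiple of the residual. Hoffman \cite{Hof} proved such an estimate for linear systems, and Robinson \cite{Rob} proved one for differentiable systems under a constraint qualification. For the role of these estimates in sensitivity analysis, exact penalization and the convergence of algorithms we refer to Pang \cite{Pang}.

Dual criteria for error bounds fall into two families. Those of the first family bound the subgradients at infeasible points away from zero. They go back to Ioffe \cite{Iof} and are sufficient for all lower semicontinuous functions on Asplund spaces \cite{FHKO,NT}. Li, Meng and Yang \cite{LMY} showed that they give the exact modulus for lower-$C^1$ functions on $\R^n$. Criteria of the second family compare the normal cone of the solution set $\Sf$ with subgradients at points of $\Sf$. For convex inequalities, Lewis and Pang \cite{LP} obtained necessary conditions of this kind, and Zheng and Ng \cite{ZN04} obtained a characterization. Without convexity such conditions are in general not sufficient. Zheng and Ng \cite{ZN09} proved sufficiency under a subsmoothness hypothesis on the normals at solution points; see also Huang, He and Wei \cite{HHW}.

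Our starting point is the paper \cite{WTY} of Wei, Th\'era and Yao. They consider $f=g\circ\psi$, where $\psi$ is a $C^1$ mapping between Asplund spaces and $g$ is lower semicontinuous and convex. Assuming that $\nabla\psi(\bar x)$ is surjective and that $g$ vanishes on the boundary of $\{g\le0\}$, their Theorem 3.4 and its corollary characterize the error bound at $\bar x$, and its modulus, by the condition
\begin{equation}\label{old}
\hat N(\Sf,x)\cap\B_{\X^*}\subseteq[0,\tau]\hat\partial f(x)\qquad\text{for all }x\in\Sf\text{ near }\bar x
\end{equation}
(a singular term is needed when $g$ is extended-valued; see Remark \ref{r:form}). For general $f$ they prove that a fuzzy form of \eqref{old} is necessary, and they ask whether the fuzziness can be removed. The primal characterization in \cite{WTYprimal} also uses surjectivity, and the later paper \cite{WTYasp} concerns necessary conditions.

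We replace surjectivity by an \emph{outer qualification condition}, \eqref{OQ} below. We also remove the boundary assumption and the Asplund property of the target space (Theorem \ref{t:comp}). We then prove that no weaker condition on the range of the derivative will do, whatever the convex function $g$ (Theorem \ref{t:nec}). Under Robinson's condition for $\dom g$, the sufficiency of the dual criterion is within reach of \cite{ZN09}, and we do not claim that case as new. Under the outer condition the subsmoothness used in \cite{HHW,ZN09} can fail (Remark \ref{r:ex}), so a different argument is needed. Ours starts at an infeasible point and follows the epigraph of $f$ down to a solution, using regularity at infeasible points only. It applies to general lower semicontinuous functions (Theorem \ref{t:gen}). It also answers the question of \cite{WTY} positively for a large class of functions (Theorem \ref{t:exact}), although the answer is negative in general. Finally, Theorem \ref{t:ac} determines how far convexity can be relaxed among Lipschitz outer functions.

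Section 2 collects the tools and proves a projection lemma. Section 3 treats general inequalities first and convex-composite inequalities afterwards. Section 4 contains the conclusions.

\section{Preliminaries}

Let $\X$ be a real Banach space with dual $\X^*$. We write $\B_\X$ for its closed unit ball, $\B(x,r)$ for an open ball, and $\dd(x,C)$ for the distance from $x$ to a set $C$. Products carry the sum norm, so their duals carry the maximum norm. The space $\X$ is \emph{Asplund} if each of its separable subspaces has a separable dual. In that case $\X\times\R$ is Asplund as well.

The \emph{Fr\'echet normal cone} $\hat N(C,x)$ of a closed set $C$ at $x\in C$ consists of the $x^*\in\X^*$ with $\ip{x^*}{u-x}\le o(\|u-x\|)$ as $u\to x$ in $C$. For a proper lower semicontinuous $f:\X\to\R\cup\{+\infty\}$ and $x\in\dom f$, the \emph{Fr\'echet subdifferential} and the \emph{Fr\'echet singular subdifferential} are
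\begin{align*}
\hat\partial f(x)&:=\{x^*:(x^*,-1)\in\hat N(\epi f,(x,f(x)))\},\\
\hat\partial^\infty f(x)&:=\{x^*:(x^*,0)\in\hat N(\epi f,(x,f(x)))\}.
\end{align*}
Equivalently, $x^*\in\hat\partial f(x)$ when $\ip{x^*}{u-x}\le f(u)-f(x)+o(\|u-x\|)$. For convex sets and functions we omit the hats. By \cite[Corollary 1.96]{Mor},
\begin{equation}\label{dist}
\hat\partial\dd(\cdot,C)(x)=\hat N(C,x)\cap\B_{\X^*}\qquad(x\in C).
\end{equation}
A Lipschitz function on an Asplund space has Fr\'echet subgradients at a dense set of points \cite[Chapter 2]{Mor}.

A mapping $\psi$ is \emph{strictly differentiable} at $\bar x$ with derivative $A$ if
$\|\psi(x)-\psi(x')-A(x-x')\|=o(\|x-x'\|)$ as $x,x'\to\bar x$. Every $C^1$ mapping has this property.

We use three known results. The first is Ekeland's principle, the second is \cite[Theorem 3.1]{ZN08}, and the third can be found in \cite{FHKO,NT}.

\begin{lemma}\label{l:ek}
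Let $\Phi\ge0$ be lower semicontinuous on a complete metric space $(\Omega,d)$, let $\Phi(\omega)<+\infty$ and let $\kappa>0$. Then there is $\hat\omega\in\Omega$ which minimizes $\Phi+\kappa d(\cdot,\hat\omega)$ and satisfies $\Phi(\hat\omega)+\kappa d(\omega,\hat\omega)\le\Phi(\omega)$.
\end{lemma}

\begin{lemma}\label{l:zn}
Let $C$ be a nonempty closed subset of an Asplund space, $u\notin C$ and $\beta\in(0,1)$. Then there are $w\in C$ and $w^*\in\hat N(C,w)$ with $\|w^*\|=1$ and
$\beta\|u-w\|<\min\{\dd(u,C),\ip{w^*}{u-w}\}$.
\end{lemma}

\begin{lemma}\label{l:slope}
Let $f$ be proper and lower semicontinuous on an Asplund space, $f(z)\le0$ and $\gamma,\delta>0$. Suppose that $\|x^*\|\ge\gamma$ whenever $\|x-z\|<\delta$, $0<f(x)<\delta$ and $x^*\in\hat\partial f(x)$. Then for every $\tau>1/\gamma$ one has $\dd(x,\{f\le0\})\le\tau\max\{f(x),0\}$ for all $x$ near $z$.
\end{lemma}

The last lemma of this section strengthens Lemma \ref{l:zn}: the point $w$ can be chosen so that a cone around the whole segment $(w,u]$ misses $C$. The geometry is that of the drop theorem of Dane\v{s} \cite{Dan}. What we need is a free drop and a Fr\'echet normal at the same point.

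\begin{lemma}\label{l:vis}
Let $C$ be a nonempty closed subset of an Asplund space $\X$, $u\notin C$ and $\beta\in(0,1)$. Then there are $w\in C$ and $w^*\in\hat N(C,w)$ with $\|w^*\|=1$ such that
\[
\ip{w^*}{u-w}\ge\beta\|u-w\|\quad\text{and}\quad
\dd(w+s(u-w),C)\ge\beta s\|u-w\|\quad\forall s\in[0,1].
\]
\end{lemma}

\begin{proof}
Assume $u=0$ and put $d:=\dd(0,C)$. Choose $0<\gamma<\alpha<1$ with $\alpha\gamma>\beta$, and let
\[
K:=\gamma d\,\B_\X,\qquad T:=\operatorname{cl}\{z+\lambda(z-b):z\in C,\ b\in K,\ \lambda\ge0\}\supseteq C.
\]
Since $\|z+\lambda(z-b)\|\ge(1+\lambda)d-\lambda\gamma d\ge d$, we have $\dd(0,T)=d$. Lemma \ref{l:zn} gives $w\in T$ and a unit vector $w^*\in\hat N(T,w)$ with $\alpha\|w\|<\min\{d,\ip{w^*}{-w}\}$. Hence, for all $b\in K$,
\begin{equation}\label{vis1}
\ip{w^*}{b-w}\ge c:=(\alpha-\gamma)d>0,\qquad\|b-w\|\le R:=d+\|w\|.
\end{equation}
We claim that, for $z_n\in C$, $b_n\in K$ and $\lambda_n\ge0$,
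\begin{equation}\label{vis2}
w_n:=z_n+\lambda_n(z_n-b_n)\to w\quad\Longrightarrow\quad\lambda_n\to0.
\end{equation}
Otherwise $\lambda_n/(1+\lambda_n)\ge t_0>0$ along a subsequence. For $t\in(0,t_0]$ we then have
\[
y_n:=w_n+t(b_n-w_n)=z_n+\big(\lambda_n-t(1+\lambda_n)\big)(z_n-b_n)\in T.
\]
Take $\rho>0$ such that $\ip{w^*}{y-w}\le\frac{c}{2R}\|y-w\|$ on $T\cap\B(w,\rho)$, and fix $t\in(0,t_0]$ with $tR<\rho$. Since $y_n-w=t(b_n-w)+o(1)$, \eqref{vis1} gives $tc\le tc/2$ in the limit. This contradiction proves \eqref{vis2}.

As $w\in T$, there is a sequence $w_n\to w$ of the above form. By \eqref{vis2},
$z_n=(w_n+\lambda_nb_n)/(1+\lambda_n)\to w$. Thus $w\in C$, and $w^*\in\hat N(C,w)$ because $C\subseteq T$.

Let $s\in(0,1)$. If $z=(1-s)w+sb$ belonged to $C$ for some $b\in K$, then $w=z+\frac{s}{1-s}(z-b)$, and this constant sequence would violate \eqref{vis2}. Therefore $\dd((1-s)w,C)\ge s\gamma d\ge\beta s\|w\|$. The cases $s=0$ and $s=1$ follow by continuity.
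\end{proof}

\section{Main Results}

We first compare the error bound modulus of a general inequality with its dual counterpart. We then apply the comparison to convex-composite inequalities and show that the hypotheses cannot be weakened.

\medskip
\emph{In this section $\X$ is an Asplund space and $f:\X\to\R\cup\{+\infty\}$ is proper and lower semicontinuous.}
\medskip

Put $\Sf:=\{x:f(x)\le0\}$ and $f_+:=\max\{f,0\}$. The inequality $f(x)\le0$ has a \emph{local error bound} at $\bar x\in\Sf$ if, for some $\tau>0$,
\begin{equation}\label{EB}
\dd(x,\Sf)\le\tau f_+(x)\qquad\text{for all }x\text{ near }\bar x.
\end{equation}
The \emph{modulus} $\tau(f,\bar x)$ is the infimum of these $\tau$, with $\inf\emptyset=+\infty$. The \emph{dual modulus} $\tau^*(f,\bar x)$ is the infimum of the $\tau>0$ such that
\begin{equation}\label{D}
\hat N(\Sf,x)\cap\B_{\X^*}\subseteq\tau\,\hat\partial f_+(x)
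\end{equation}
holds for all $x\in\Sf$ near $\bar x$. Since $\hat\partial f_+(x)$ is convex and contains $0$, inclusion \eqref{D} persists when $\tau$ increases. Theorem \ref{t:exact} will express it in terms of $f$ itself.

Let $\sigma(f,\bar x)\in[0,1]$ be the infimum of the $\eps>0$ for which there is $\delta>0$ such that
\begin{equation}\label{OS}
\begin{gathered}
\ip{p^*}{q-p}\le\eps\|p^*\|\,\|q-p\|\quad\text{whenever}\\
p=(x,r),\ q\in\epi f\cap\B((\bar x,0),\delta),\quad x\notin\Sf,\quad p^*\in\hat N(\epi f,p).
\end{gathered}
\end{equation}
We call $f$ \emph{outer subsmooth} at $\bar x$ if $\sigma(f,\bar x)=0$. The inequality in \eqref{OS} is the subsmoothness inequality of Aussel, Daniilidis and Thibault \cite{ADT}, restricted to normals at infeasible points. We use the word ``outer'' as Ioffe and Outrata \cite{IO} do. Nothing is asked of the normals at solutions. For instance, the indicator function of any nonempty closed set is outer subsmooth.

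The next lemma says that a segment with endpoints in the epigraph stays close to the epigraph as long as it stays away from the solutions.

\begin{lemma}\label{l:seg}
Suppose that \eqref{OS} holds with $\eps\in(0,1)$ and $\delta>0$, and put $\theta:=2\eps/(1-\eps)$. Let $p_0,p_1\in\epi f\cap\B((\bar x,0),\delta/5)$, $L:=\|p_1-p_0\|$ and $p_s=(x_s,r_s):=(1-s)p_0+sp_1$. If $s_0\in(0,1]$ and $\dd(x_s,\Sf)>\theta sL$ for all $s\in[s_0,1]$, then
\[
\dd(p_s,\epi f)\le\theta sL\qquad\forall s\in[s_0,1].
\]
\end{lemma}

\begin{proof}
Put $\Delta(s):=\dd(p_s,\epi f)\le L<2\delta/5$. We first show that
\begin{equation}\label{gap}
\Delta(s)<\dd(x_s,\Sf)\quad\Longrightarrow\quad\Delta(s)\le\theta sL.
\end{equation}
We may assume $\Delta(s)>0$. Take $\beta\in(\eps,1)$ with $\Delta(s)/\beta<\min\{\dd(x_s,\Sf),4\delta/5\}$. Lemma \ref{l:zn} gives $p=(x,r)\in\epi f$ and a unit vector $p^*\in\hat N(\epi f,p)$ with
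\[
\beta\|p_s-p\|<\min\{\Delta(s),\ip{p^*}{p_s-p}\}.
\]
Then $x\notin\Sf$ and $p\in\B((\bar x,0),\delta)$. Applying \eqref{OS} with $q=p_0$ and $q=p_1$, we get
\[
\beta\|p_s-p\|<\eps\big((1-s)\|p_0-p\|+s\|p_1-p\|\big)\le\eps\big(2s(1-s)L+\|p_s-p\|\big).
\]
Hence $(\beta-\eps)\Delta(s)\le2\eps sL$, and \eqref{gap} follows as $\beta\uparrow1$.

By \eqref{gap} and the hypothesis,
\[
\{s\in[s_0,1]:\Delta(s)\le\theta sL\}=\{s\in[s_0,1]:\Delta(s)<\dd(x_s,\Sf)\}.
\]
This set is closed and open in $[s_0,1]$ and contains $1$, so it is the whole interval.
\end{proof}

We can now bound the modulus from both sides by the dual modulus.

\begin{theorem}\label{t:gen}
Let $\bar x\in\Sf$, $\tau^*:=\tau^*(f,\bar x)$ and $\sigma:=\sigma(f,\bar x)$. Then $\tau^*\le\tau(f,\bar x)$. If $\tau^*<+\infty$, $\sigma<1$ and $\eta:=\frac{2\sigma}{1-\sigma}\max\{1,\tau^*\}<1$, then
\begin{equation}\label{two}
\tau(f,\bar x)\le\frac{\tau^*+\eta}{1-\eta}.
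\end{equation}
In particular, if $f$ is outer subsmooth at $\bar x$, then $\tau(f,\bar x)=\tau^*(f,\bar x)$ in $[0,+\infty]$.
\end{theorem}

\begin{proof}
Both sides of \eqref{EB} vanish on $\Sf$. So \eqref{EB} and \eqref{dist} give \eqref{D} at all nearby solutions, and $\tau^*\le\tau(f,\bar x)$. This part is standard.

To prove \eqref{two}, take $\tau>\tau^*$ and $\eps\in(\sigma,1)$ such that $\eta':=\theta\max\{1,\tau\}<1$, where $\theta:=2\eps/(1-\eps)$. Choose $\delta>0$ such that \eqref{OS} holds and \eqref{D} holds on $\Sf\cap\B(\bar x,\delta)$. Let $\max\{\eta',\frac12\}<\beta<1$ and $\mu:=(\beta-\eta')/(\tau+\eta')$. We claim that
\[
f_+(u)\ge\mu\,\dd(u,\Sf)\qquad\text{whenever }(3+\mu)\|u-\bar x\|<\delta/5.
\]
Suppose that such a point $u$ violates the inequality. Then $0<f(u)<\mu\,\dd(u,\Sf)$. Apply Lemma \ref{l:vis} to $C=\Sf$ to obtain $w$ and $w^*$, and put $\ell:=\|u-w\|$. Since $\dd(u,\Sf)\le\ell\le2\|u-\bar x\|$, the points $p_0:=(w,0)$ and $p_1:=(u,f(u))$ lie in $\epi f\cap\B((\bar x,0),\delta/5)$. Their distance is $L=\ell+f(u)$, and
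\begin{equation}\label{key}
\tau f(u)+\eta'L=(\tau+\eta')f(u)+\eta'\ell<\beta\ell.
\end{equation}
In particular $\theta L<\beta\ell$. Thus $x_s:=w+s(u-w)$ satisfies $\dd(x_s,\Sf)\ge\beta s\ell>\theta sL$ for all $s\in(0,1]$. By Lemma \ref{l:seg}, for each such $s$ there is $(z_s,t_s)\in\epi f$ with
\[
\|z_s-x_s\|+|t_s-sf(u)|\le\theta sL+s^2.
\]
Then $\|z_s-w\|=O(s)$ and $f_+(z_s)\le sf(u)+|t_s-sf(u)|$. By \eqref{D}, $w^*\in\tau\hat\partial f_+(w)$. Therefore, as $s\downarrow0$,
\[
\beta s\ell\le\ip{w^*}{x_s-w}\le\|z_s-x_s\|+\tau f_+(z_s)+o(s)\le s\big(\tau f(u)+\eta'L\big)+o(s).
\]
This contradicts \eqref{key} and proves the claim. Hence $\tau(f,\bar x)\le1/\mu$. Letting $\beta\uparrow1$, $\eps\downarrow\sigma$ and $\tau\downarrow\tau^*$ gives \eqref{two}.
\end{proof}

The next theorem passes from $f_+$ to $f$. No chain rule is available at the solutions, so we use Lemma \ref{l:seg} again.

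\begin{theorem}\label{t:exact}
Suppose that $f$ is outer subsmooth at every point of $\Sf$ near $\bar x\in\Sf$. Then $f(x)\le0$ has a local error bound at $\bar x$ if and only if there are $\tau,\delta>0$ such that
\begin{equation}\label{E}
\hat N(\Sf,x)\cap\B_{\X^*}\subseteq(0,\tau]\hat\partial f(x)\cup\hat\partial^\infty f(x)\qquad\forall x\in f^{-1}(0)\cap\B(\bar x,\delta).
\end{equation}
Moreover, $\tau(f,\bar x)$ is the infimum of these $\tau$.
\end{theorem}

\begin{proof}
Let $f$ be outer subsmooth at $z\in\Sf$. By Theorem \ref{t:gen} it suffices to prove two statements:
\begin{itemize}
\item[(a)] if $f(z)<0$, then \eqref{D} holds at $z$ for every $\tau>0$;
\item[(b)] if $f(z)=0$, then $\hat\partial f_+(z)=(0,1]\hat\partial f(z)\cup\hat\partial^\infty f(z)$.
\end{itemize}
We assume $z=0$.

\emph{Proof of} (a). Let $\gamma\ge1$. Suppose that $x_k\to0$, $0<f(x_k)\to0$, $x_k^*\in\hat\partial f(x_k)$ and $\|x_k^*\|\le\gamma$. Take $\eps<1/\gamma$, a corresponding $\delta$ in \eqref{OS}, and $0<c<\min\{\delta,-f(0)\}$. Apply \eqref{OS} with $p=(x_k,f(x_k))$, $p^*=(x_k^*,-1)$ and $q=(0,-c)$. In the limit we get $c\le\eps\gamma c$, a contradiction. So Lemma \ref{l:slope} applies for every $\gamma\ge1$, and $\tau^*(f,0)\le\tau(f,0)=0$.

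\emph{Proof of} (b). The right-hand side consists of the $x^*$ such that $(x^*,-\lambda)\in\hat N(\epi f,0)$ for some $\lambda\in[0,1]$. Take such a pair. If $x\to0$ and $f_+(x)<\ip{x^*}{x}$, then $(x,f_+(x))$ lies in $\epi f$ and has norm $O(\|x\|)$. Hence $\ip{x^*}{x}\le\lambda f_+(x)+o(\|x\|)$, and $x^*\in\hat\partial f_+(0)$.

Conversely, let $0\ne x^*\in\hat\partial f_+(0)$. Then $x^*\in\hat N(\Sf,0)$, and \eqref{dist} gives
\begin{equation}\label{far}
\ip{x^*}{x}\le\|x^*\|\,\dd(x,\Sf)+o(\|x\|).
\end{equation}
Put $\pi(x,r):=(\ip{x^*}{x},r)$. Let $T\subseteq\R^2$ be the set of cluster points of $\pi(p)/\|p\|$ as $p\to0$ in $\epi f\setminus\{0\}$. We must find $\lambda\in[0,1]$ such that $a\le\lambda b$ for all $(a,b)\in T$. Since $x^*\in\hat\partial f_+(0)$, we have $a\le\max\{b,0\}$ on $T$. Hence
\[
\lambda:=\sup\big(\{0\}\cup\{a/b:(a,b)\in T,\ a>0\}\big)
\]
lies in $[0,1]$, and $a\le\lambda b$ at all points of $T$ with $b\ge0$. It remains to treat $(a',b')\in T$ with $b'<0$. As $a'\le0$, it is enough to show that $a/b\le a'/b'$ for each $(a,b)\in T$ with $a>0$.

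We first realize $(a,b)$ at every small scale. Choose $q_k=(u_k,\rho_k)\in\epi f$ such that $t_k:=\|q_k\|$ decreases strictly to $0$ and $\pi(q_k)/t_k\to(a,b)$. By \eqref{far}, for large $k$,
\[
\dd(su_k,\Sf)\ge\frac{a}{2\|x^*\|}\,st_k\qquad\forall s\in(0,1].
\]
Apply Lemma \ref{l:seg} with $p_0=0$, $p_1=q_k$ and arbitrarily small $\theta$. It shows that
$\sup_{0<s\le1}\dd(sq_k,\epi f)/(st_k)\to0$. For $t\in(t_{k+1},t_k]$, let $p(t)\in\epi f$ realize the distance from $(t/t_k)q_k$ to $\epi f$ up to $t^2$. Then
\[
\|p(t)\|/t\to1\quad\text{and}\quad\pi(p(t))/t\to(a,b)\qquad\text{as }t\downarrow0.
\]

Now suppose that $a/b>a'/b'$. Define $s_0\in(0,1)$ by $s_0b+(1-s_0)b'=0$. Then
\[
c:=s_0a+(1-s_0)a'=s_0b\,(a/b-a'/b')>0,
\]
and $sa+(1-s)a'\ge c$ for $s\in[s_0,1]$. Choose $q_j'\in\epi f$ with $0<t_j':=\|q_j'\|\to0$ and $\pi(q_j')/t_j'\to(a',b')$. For large $j$, the segment from $p_0=q_j'$ to $p_1=p(t_j')$ has length at most $3t_j'$. By \eqref{far}, its points satisfy
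\[
\dd(x_s,\Sf)\ge\frac{c}{2\|x^*\|}\,t_j'\qquad\forall s\in[s_0,1].
\]
Lemma \ref{l:seg}, again with arbitrarily small $\theta$, gives $\dd(p_{s_0},\epi f)=o(t_j')$. Since $\pi(p_{s_0})/t_j'\to(c,0)$, there are $z_j\in\X$ with
\[
\|z_j\|=O(t_j'),\qquad\ip{x^*}{z_j}=(c+o(1))t_j',\qquad f_+(z_j)=o(t_j').
\]
This contradicts $x^*\in\hat\partial f_+(0)$.
\end{proof}

\begin{remark}\label{r:form}
It is asked in \cite{WTY} whether the tolerance in the fuzzy inclusion of \cite[Theorem 3.2]{WTY} can be set to zero, so that all subgradients are taken at $x$ and the error term disappears. With the convention $[0,\tau]\emptyset=\{0\}$, Theorem \ref{t:exact} gives a positive answer under outer subsmoothness. In general the answer is negative. The function $f(x)=\min\{x,2x\}$ on $\R$ satisfies $f_+=\dd(\cdot,\Sf)$, but $\hat N(\Sf,0)=[0,+\infty)$, $\hat\partial f(0)=\emptyset$ and $\hat\partial^\infty f(0)=\{0\}$.

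Condition \eqref{old} implies \eqref{E}, and their right-hand sides agree when $f$ is locally Lipschitz. For extended-valued functions the singular term is needed in the necessity part, even in the convex case. Indeed, let $f(x)=-\sqrt x$ for $x\ge0$ and $f(x)=+\infty$ otherwise. Then \eqref{EB} holds, while $\hat N(\Sf,0)=(-\infty,0]$ and $\hat\partial f(0)=\emptyset$.
\end{remark}

We turn to convex-composite inequalities.

\medskip
\emph{Until the end of Remark \ref{r:range}, $\Y$ is an arbitrary Banach space, $g:\Y\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $g(\bar y)\le0$, and $A:\X\to\Y$ is a bounded linear operator.}
\medskip

We say that the \emph{outer qualification condition} holds for $(g,\bar y,A)$ if there are $M,\delta>0$ such that
\begin{equation}\label{OQ}
\|y^*\|\le M(1+\|A^*y^*\|)\quad\text{whenever }\|y-\bar y\|<\delta,\ \ 0<g(y)<\delta,\ \ y^*\in\partial g(y).
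\end{equation}
The following lemma describes its failure.

\begin{lemma}\label{l:fail}
If the outer qualification condition fails, there are $e\in\Y$, $y_k\to\bar y$ and $y_k^*\in\partial g(y_k)$ such that $0<g(y_k)\to0$ and $c_k/m_k\to+\infty$, where
\[
c_k:=\ip{y_k^*}{e},\qquad m_k:=1+\|A^*y_k^*\|+|\ip{y_k^*}{y_k-\bar y}|.
\]
Moreover,
\begin{equation}\label{out}
\bar y+Ax+se\notin\dom g\qquad\forall x\in\X,\ s>0.
\end{equation}
\end{lemma}

\begin{proof}
Choose $y_k$ and $y_k^*$ violating \eqref{OQ} with $M=k$ and $\delta=1/k$. Then $m_k\le2\|y_k^*\|/k$, so the sequence $y_k^*/m_k$ is unbounded. By the uniform boundedness principle it is unbounded at some $e\in\Y$. Passing to a subsequence, and replacing $e$ by $-e$ if necessary, we get $c_k/m_k\to+\infty$. The subgradient inequality gives $g(\bar y+Ax+se)\ge sc_k-m_k(1+\|x\|)$, and the right-hand side tends to $+\infty$.
\end{proof}

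By \eqref{out}, the outer qualification condition follows from Robinson's condition
\begin{equation}\label{Rob}
0\in\operatorname{int}(\bar y+A\X-\dom g).
\end{equation}
In particular it holds when $A$ is surjective, and it holds for every $A$ when $g$ is finite near $\bar y$. The next theorem therefore contains \cite[Theorem 3.4]{WTY} and its corollary, read as in Remark \ref{r:form}.

\begin{theorem}\label{t:comp}
Let $\psi:\X\to\Y$ be continuous and strictly differentiable at $\bar x$, with $\psi(\bar x)=\bar y$ and $\nabla\psi(\bar x)=A$. Suppose that the outer qualification condition holds. Then $f:=g\circ\psi$ is outer subsmooth at $\bar x$, and
\[
\tau(f,\bar x)=\tau^*(f,\bar x).
\]
If in addition $\psi$ is $C^1$ near $\bar x$, then $f(x)\le0$ has a local error bound at $\bar x$ if and only if \eqref{E} holds for some $\tau,\delta>0$, and $\tau(f,\bar x)$ is the infimum of these $\tau$.
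\end{theorem}

\begin{proof}
Let $M$ and $\delta$ be as in \eqref{OQ}.

\emph{Step 1.} We show that if $\|y-\bar y\|<\delta$, $0<g(y)\le r<\delta$ and $(y^*,-\lambda)\in N(\epi g,(y,r))$, then
\begin{equation}\label{OQn}
\|y^*\|\le M(\lambda+\|A^*y^*\|).
\end{equation}
Necessarily $\lambda\ge0$. If $\lambda>0$, then $y^*/\lambda\in\partial g(y)$ and \eqref{OQ} applies.

Let $\lambda=0$, so that $\ip{y^*}{\cdot-y}\le0$ on $\dom g$. Choose $\rho>0$ such that $\B(y,\rho)\subseteq\B(\bar y,\delta)$ and $g>0$ on $\B(y,\rho)$. The functions $\Phi_k:=g_+-k\ip{y^*}{\cdot-y}$ satisfy $\Phi_k\ge g_+$ and $\Phi_k(y)<\delta$. Lemma \ref{l:ek} gives $y_k\in\B(y,\rho)$ with $0<g(y_k)<\delta$ which minimizes $\Phi_k+(\delta/\rho)\|\cdot-y_k\|$. Since $g_+=g$ near $y_k$, the convex sum rule yields $y_k^*\in\partial g(y_k)$ with $\|y_k^*-ky^*\|\le\delta/\rho$. Apply \eqref{OQ} to $y_k^*$, divide by $k$ and let $k\to\infty$. This gives \eqref{OQn}.

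\emph{Step 2.} We run the usual variational proof of metric regularity (cf.\ \cite{Iof}) at an infeasible point. Fix $\kappa>0$ with $\kappa\big(1+M(3+\|A\|)\big)<1$, and let $\eps\in(0,\kappa)$. Choose $\delta_1\in(0,\delta)$ such that $\psi(\B(\bar x,\delta_1))\subseteq\B(\bar y,\delta)$ and
\begin{equation}\label{sd}
\|\psi(x)-\psi(x')-A(x-x')\|\le\eps\|x-x'\|\qquad\forall x,x'\in\B(\bar x,\delta_1).
\end{equation}
Let $p=(x,r)$ and $q=(z,\rho)$ belong to $\epi f\cap\B((\bar x,0),\delta_1)$, with $x\notin\Sf$. On $\Omega:=\X\times\epi g$ define $\Phi(x',y',r'):=\|\psi(x')-y'\|$. For $t\in(0,1)$ the point
\[
\omega_t:=(1-t)(x,\psi(x),r)+t(z,\psi(z),\rho)
\]
lies in $\Omega$, and $\Phi(\omega_t)\le2\eps t\|z-x\|$ by \eqref{sd}. Lemma \ref{l:ek} gives $\hat\omega_t=(\hat x,\hat y,\hat r)\in\Omega$ which minimizes $\Phi+\kappa\|\cdot-\hat\omega_t\|$ on $\Omega$ and satisfies
\begin{equation}\label{close}
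\|\hat\omega_t-\omega_t\|\le(2\eps/\kappa)\,t\|q-p\|.
\end{equation}
As $t\downarrow0$ we have $\hat\omega_t\to(x,\psi(x),r)$. Since $g$ is lower semicontinuous, for small $t$ we have $\|\hat x-\bar x\|<\delta_1$, $\|\hat y-\bar y\|<\delta$ and $0<g(\hat y)\le\hat r<\delta$.

We claim that $\psi(\hat x)=\hat y$ for such $t$. By \eqref{sd}, the point $\hat\omega_t$ is a local minimizer on $\Omega$ of the continuous convex function
\[
(x',y',r')\mapsto\|\psi(\hat x)+A(x'-\hat x)-y'\|+2\kappa\|x'-\hat x\|+\kappa\|y'-\hat y\|+\kappa|r'-\hat r|.
\]
If $\psi(\hat x)\ne\hat y$, the convex sum rule gives a unit vector $v^*\in\Y^*$ and $(y^*,-\lambda)\in N(\epi g,(\hat y,\hat r))$ with
\[
\|A^*v^*\|\le2\kappa,\qquad\|y^*-v^*\|\le\kappa,\qquad\lambda\le\kappa.
\]
Then \eqref{OQn} gives $1-\kappa\le M\kappa(3+\|A\|)$, contrary to the choice of $\kappa$.

Thus $(\hat x,\hat r)\in\epi f$, and \eqref{close} shows that $\dd(p+t(q-p),\epi f)\le(2\eps/\kappa)t\|q-p\|$ for all small $t$. By \eqref{dist},
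\[
\ip{p^*}{q-p}\le(2\eps/\kappa)\|p^*\|\,\|q-p\|\qquad\forall p^*\in\hat N(\epi f,p).
\]
Since $\eps$ is arbitrary, $\sigma(f,\bar x)=0$, and Theorem \ref{t:gen} applies.

\emph{Step 3.} Let $\psi$ be $C^1$ near $\bar x$. For $x\in\Sf$ near $\bar x$ we have $\|\nabla\psi(x)-A\|\le1/(2M)$ and $\|\psi(x)-\bar y\|<\delta/2$. Hence \eqref{OQ} holds for $(g,\psi(x),\nabla\psi(x))$ with constants $2M$ and $\delta/2$. By Steps 1 and 2, $f$ is outer subsmooth at all these points, and Theorem \ref{t:exact} applies.
\end{proof}

\begin{remark}\label{r:ex}
The outer qualification condition implies neither \eqref{Rob} nor subsmoothness at the solutions. Let $\X=\Y$ be the Euclidean plane, let $\bar x=\bar y=0$, and define
\[
g(y):=\begin{cases}y_1,&|y_1|\le y_2,\\+\infty,&\text{otherwise},\end{cases}
\qquad\psi(x):=\big(x_1,\ x_2^3\sin(\pi/x_2)\big),
\]
with $\psi(x_1,0):=(x_1,0)$. Then $\psi$ is $C^1$ and $Ax=(x_1,0)$. Where $0<g(y)<+\infty$, every subgradient has the form $(1+\lambda,-\lambda)$ with $\lambda\ge0$. So \eqref{OQ} holds with $M=2$. Condition \eqref{Rob} fails, because $A\X-\dom g=\R\times(-\infty,0]$.

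The points $w_k:=(0,\frac1{2k})$ and $w_k':=(0,\frac1{2k-1})$ are solutions and tend to $0$. Near $w_k$ the domain of $f$ lies in $\{x_2\le\frac1{2k}\}$. Hence $(w^*,0)\in\hat N(\epi f,(w_k,0))$ for $w^*:=(0,1)$, while $\ip{w^*}{w_k'-w_k}=\|w_k'-w_k\|$. Thus the subsmoothness inequality at solution points, on which \cite{HHW,ZN09} rely, fails for every $\eps<1$. In this example both moduli equal $1$.
\end{remark}

We now prove the converse of Theorem \ref{t:comp}.

\begin{theorem}\label{t:nec}
Suppose that $A$ is not injective, and fix $\bar x\in\X$. Let $\Psi$ be the set of continuous mappings $\psi:\X\to\Y$ which are strictly differentiable at $\bar x$ with $\psi(\bar x)=\bar y$ and $\nabla\psi(\bar x)=A$. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] the outer qualification condition holds for $(g,\bar y,A)$;
\item[\rm(ii)] $\tau(g\circ\psi,\bar x)=\tau^*(g\circ\psi,\bar x)$ for every $\psi\in\Psi$;
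\item[\rm(iii)] if $\psi\in\Psi$ and $f=g\circ\psi$ satisfies
\begin{equation}\label{strong}
\hat N(\Sf,x)\subseteq\hat\partial f(x)\cap\hat\partial f_+(x)\qquad\text{for all }x\in\Sf\text{ near }\bar x,
\end{equation}
then $f(x)\le0$ has a local error bound at $\bar x$.
\end{itemize}
If $\X$ has an equivalent Fr\'echet differentiable norm, in particular if $\X$ is separable or reflexive, the equivalence remains true when $\Psi$ is restricted to $C^1$ mappings. If $\X$ is a Hilbert space, $\Psi$ may be restricted to $C^\infty$ mappings.
\end{theorem}

Since $\hat N(\Sf,x)$ is a cone, \eqref{strong} implies each of \eqref{old}, \eqref{D} and \eqref{E} for every $\tau>0$. So when (i) fails, all three forms of the criterion fail to be sufficient.

\begin{proof}
Theorem \ref{t:comp} gives (i)$\Rightarrow$(ii). Since \eqref{strong} implies $\tau^*(f,\bar x)=0$, we have (ii)$\Rightarrow$(iii). Suppose now that (i) fails. We assume $\bar x=0$ and $\bar y=0$, and construct $\psi\in\Psi$ violating (iii).

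\emph{The mapping.} Choose $v\in\ker A$ and $v^*\in\X^*$ with $\|v\|=\|v^*\|=\ip{v^*}{v}=1$. For $x\in\X$ write $t=t(x):=\ip{v^*}{x}$ and $Px:=x-tv$. Let $\|\cdot\|_0\ge\|\cdot\|$ be an equivalent norm on $\X$.

For $k\ge1$ put $t_k:=4^{-k}$ and $I_k:=[\frac34t_k,\frac54t_k]$. These intervals are pairwise disjoint. Let $\chi_k:\R\to[0,1]$ be $C^\infty$, supported in $I_k$ and equal to $1$ near $t_k$. Let $\rho:\R\to[0,+\infty)$ be a $C^\infty$ function whose zero set is $\{0\}\cup\{2^{-j}:j\ge1\}$. Then $\rho'(0)=0$. The only zero of $\rho$ in $I_k$ is $t_k$, so
\[
\rho_k:=\inf\{\rho(t):t\in I_k,\ \chi_k(t)<1\}>0.
\]
Take $e,y_k,y_k^*,c_k,m_k$ from Lemma \ref{l:fail}. After passing to a subsequence of these data and relabelling, we may assume
\[
g(y_k)\le t_k^2,\qquad c_k\ge t_k^{-4},\qquad c_k\rho_k\ge m_k,\qquad
\Big(\|y_k\|+\frac{m_k}{c_k}\Big)\max_{0\le j\le k}\|\chi_k^{(j)}\|_\infty\le2^{-k}.
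\]
Define
\[
\psi(x):=Ax+\big(\|Px\|_0^2+\rho(t)\big)e+\sum_{k\ge1}\chi_k(t)\Big(y_k-\frac{\ip{y_k^*}{Ax}}{c_k}\,e\Big).
\]
The series and each of its termwise derivatives converge uniformly on bounded sets, and every term vanishes near $0$. Its sum is therefore $C^\infty$, with value and derivative zero at $0$. The function $\|Px\|_0^2$ is strictly differentiable at $0$ with derivative zero. Hence $\psi\in\Psi$. Moreover, $\psi$ is $C^1$ if $\|\cdot\|_0$ is Fr\'echet differentiable away from the origin, and $C^\infty$ if $\|\cdot\|_0$ is a Hilbert norm. Fr\'echet differentiable norms exist on separable Asplund spaces and on reflexive spaces \cite{DGZ}.

\emph{The solution set.} Let $f:=g\circ\psi$ and $\|x\|<1$. If $t\in I_k$, the subgradient inequality at $y_k$ gives
\begin{equation}\label{slab}
\begin{aligned}
f(x)&\ge g(y_k)+(1-\chi_k(t))\ip{y_k^*}{Ax-y_k}+c_k\rho(t)+c_k\|Px\|_0^2\\
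&\ge g(y_k)+c_k\|Px\|^2>0.
\end{aligned}
\end{equation}
Here we used $|\ip{y_k^*}{Ax-y_k}|\le m_k$, and $c_k\rho(t)\ge m_k$ when $\chi_k(t)<1$.

If $t$ lies in none of the $I_k$, then \eqref{out} shows that $f(x)=+\infty$ unless $Px=0$ and $\rho(t)=0$. In the latter case $\psi(x)=0$ and $f(x)=g(0)\le0$. Consequently
\[
\Sf\cap\B(0,1)=\{0\}\cup\{2t_kv:k\ge1\},\qquad f\ge f(0)\ \text{ on }\B(0,1).
\]
Since $f(t_kv)=g(y_k)\le t_k^2$ and $\dd(t_kv,\Sf)\ge t_k/4$, there is no local error bound at $0$.

\emph{Verification of \eqref{strong}.} Each point $2t_kv$ is isolated in $\dom f$, so both subdifferentials equal $\X^*$ there. Let $x^*\in\hat N(\Sf,0)$. Then $\ip{x^*}{v}\le0$. Consider $x\in\B(0,1)$ with $f(x)\le1$. Either $x\in[0,+\infty)v$, or $t\in I_k$ for some $k$. In the second case \eqref{slab} gives $\|Px\|\le t_k^2\le2\|x\|^2$. In both cases
\[
\ip{x^*}{x}\le2\|x^*\|\,\|x\|^2.
\]
As $0$ is a local minimizer of both $f$ and $f_+$, it follows that $x^*\in\hat\partial f(0)\cap\hat\partial f_+(0)$.
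\end{proof}

\begin{remark}\label{r:range}
Like surjectivity, the outer qualification condition depends on $A$ only through its range. Indeed, let $A_1:\X_1\to\Y$ be a bounded operator with $A\X\subseteq A_1\X_1$. The set $\{A^*y^*:\|A_1^*y^*\|\le1\}$ is pointwise bounded, hence bounded. So $\|A^*y^*\|\le C\|A_1^*y^*\|$ for some $C$ and all $y^*$.

If $A$ is injective, Theorem \ref{t:nec} applies to the operator $(x,t)\mapsto Ax$ on $\X\times\R$, which has the same range. Hence every condition on $g$, $\bar y$ and the range of the derivative which guarantees the dual characterization implies \eqref{OQ}. We make no necessity claim for a fixed injective operator on a fixed space.
\end{remark}

It remains to examine the convexity of the outer function. Following Ngai, Luc and Th\'era \cite{NLT}, a function $g$ is \emph{approximately convex} at $\bar y$ if, for each $\eps>0$,
\[
g(sy+(1-s)y')\le sg(y)+(1-s)g(y')+\eps s(1-s)\|y-y'\|
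\]
holds for all $s\in[0,1]$ and all $y,y'$ near $\bar y$. The link between this property and subgradient inequalities is known \cite{ADT,DG}. We include the short arguments that we need.

\begin{theorem}\label{t:ac}
Let $\Y$ be an Asplund space, let $g:\Y\to\R$ be Lipschitz, and let $\bar y\in\Y$. Consider all pairs $(f,\bar x)$ with
\[
f=g\circ\psi+h\circ\varphi,\qquad\psi(\bar x)=\bar y,\qquad f(\bar x)=0,
\]
where $h$ is a continuous convex function on a Banach space, and $\psi,\varphi$ are continuous mappings on an Asplund space which are strictly differentiable at $\bar x$. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $g$ is approximately convex at $\bar y$;
\item[\rm(ii)] $\tau(f,\bar x)=\tau^*(f,\bar x)$ for every such pair;
\item[\rm(iii)] $\tau^*(f,\bar x)<+\infty$ implies $\tau(f,\bar x)<+\infty$ for every such pair in which $\nabla\psi(\bar x)$ is surjective.
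\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $\eps>0$. For $x,x'$ near $\bar x$, strict differentiability gives
\[
\|\psi(sx+(1-s)x')-s\psi(x)-(1-s)\psi(x')\|\le\eps s(1-s)\|x-x'\|,
\]
and likewise for $\varphi$. Since $g,h,\psi,\varphi$ are Lipschitz near the relevant points, $f$ is approximately convex at $\bar x$. So for each $\eps>0$ and all $p,q\in\epi f$ near $(\bar x,0)$,
\[
p+t(q-p)+(0,\eps t\|q-p\|)\in\epi f\qquad\forall t\in[0,1].
\]
This implies \eqref{OS}, and Theorem \ref{t:gen} gives (ii). The implication (ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i). Assume $\bar y=0$, let $K>0$ be a Lipschitz constant of $g$, and suppose that (i) fails. Then there are $c>0$, $a_k,b_k\to0$ and $a_k^*\in\hat\partial g(a_k)$ with
\begin{equation}\label{bad}
g(b_k)<g(a_k)+\ip{a_k^*}{b_k-a_k}-c\|b_k-a_k\|.
\end{equation}
Indeed, otherwise for each $\eps>0$ we would have $g(b)\ge g(a)+\ip{a^*}{b-a}-\eps\|b-a\|$ for all $a,b$ near $0$ and $a^*\in\hat\partial g(a)$. Take $b=y$ and $b=y'$, and average with weights $s$ and $1-s$. Then let $a\to sy+(1-s)y'$ through points of subdifferentiability. As $\|a^*\|\le K$, this would give (i). Note that \eqref{bad} forces $c<2K$.

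For $x\in\Y$ put
\[
\gamma_k(x):=g(a_k+x)-g(a_k),\qquad n_k(x):=c\|x\|-\ip{a_k^*}{x}.
\]
Then $n_k(x)\le3K\|x\|\le\gamma_k(x)+4K\|x\|\le5K\|x\|$. Since $a_k^*\in\hat\partial g(a_k)$,
\begin{equation}\label{sharp}
\gamma_k(x)+n_k(x)\ge\tfrac c2\|x\|\qquad\text{on a neighbourhood of $0$ depending on $k$.}
\end{equation}
So the set $N_k:=\{x\ne0:\gamma_k(x)+n_k(x)\le0\}$ is bounded away from $0$, and it contains $b_k-a_k$ by \eqref{bad}. Therefore
\[
R_k:=\inf_{x\in N_k}\big(\gamma_k(x)+4K\|x\|\big)>0,\qquad R_k\to0.
\]
Let $t_k,I_k,\chi_k$ be as in the proof of Theorem \ref{t:nec}. Choose $C^\infty$ functions $\zeta_k:\R\to[0,1]$ supported in $\{\chi_k=1\}$ with $\zeta_k(t_k)=1$. Pass to a subsequence of $(a_k,b_k,a_k^*)$ such that
$(\|a_k\|+R_k)(1+\|\chi_k'\|_\infty+\|\zeta_k'\|_\infty)\le2^{-k}$. Then the curves
\[
a(t):=\sum_k\chi_k(t)a_k\in\Y,\qquad\xi(t):=\big((1-\tfrac1k)R_k\zeta_k(t)\big)_{k\ge1}\in\ell^1
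\]
are $C^1$, with value and derivative zero at $0$. Since $g$ is Lipschitz, $g\circ a$ is strictly differentiable at $0$ with derivative zero.

On $\Y\times\R$, with $\bar x=(0,0)$, define
\[
\psi(x,t):=x+a(t),\qquad\varphi(x,t):=(x,\xi(t),g(a(t))).
\]
On $\Y\times\ell^1\times\R$ define the Lipschitz convex function
\[
h(x,\xi,r):=\max\Big\{4K\|x\|,\ \sup_k\big(n_k(x)+\xi_k\big)\Big\}-\sum_k\xi_k-r.
\]
The derivative $\nabla\psi(\bar x)$ is surjective. Let $f:=g\circ\psi+h\circ\varphi$. If all $\zeta_k(t)$ vanish, then $f(0,t)=0$ and $f(x,t)\ge3K\|x\|$. If $\zeta_k(t)>0$, then
\[
f(x,t)=\max\big\{\gamma_k(x)+4K\|x\|-(1-\tfrac1k)R_k\zeta_k(t),\ \ \gamma_k(x)+n_k(x)\big\}.
\]
This maximum is zero at $x=0$. Its first entry is positive for $x\in N_k$, and its second entry is positive for all other $x\ne0$. Hence $f=f_+$ and $\Sf=\{0\}\times\R$. The normal cone of $\Sf$ is $\Y^*\times\{0\}$ at every point.

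A small neighbourhood of any $t_0\ne0$ meets at most one $I_k$. So \eqref{sharp} gives $f(x,t)\ge\frac c2\|x\|$ near $(0,t_0)$. At the origin,
\[
f(x,t)\ge3K\|x\|-\|\xi(t)\|_{\ell^1}\ge\tfrac c2\|x\|-o(|t|).
\]
Thus $\tau^*(f,\bar x)\le2/c$.

Finally, choose $x_k\in N_k$ with $\gamma_k(x_k)+4K\|x_k\|\le(1+\frac1k)R_k$. Then $x_k\to0$ and $R_k\le5K\|x_k\|$, so
\[
f(x_k,t_k)\le\frac{2R_k}{k}\le\frac{10K}{k}\,\dd((x_k,t_k),\Sf).
\]
Therefore $\tau(f,\bar x)=+\infty$, and (iii) fails.
\end{proof}

\section{Conclusions}

For a lower semicontinuous function on an Asplund space, subsmoothness at infeasible points alone ensures that the Fr\'echet normals and subgradients at solutions determine the error bound modulus. For convex-composite inequalities this yields the characterization of \cite{WTY} under the outer qualification condition, with an arbitrary Banach target space and no boundary assumption. That condition is the weakest possible assumption on the range of the derivative. Among Lipschitz outer functions, approximate convexity is exactly what is needed for the characterization to survive composition and the addition of a convex-composite term.

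\begin{thebibliography}{99}

\bibitem{ADT} D. Aussel, A. Daniilidis, L. Thibault, Subsmooth sets: functional characterizations and related concepts, Trans. Amer. Math. Soc. 357 (2005), 1275--1301.

\bibitem{Dan} J. Dane\v{s}, A geometric theorem useful in nonlinear functional analysis, Boll. Un. Mat. Ital. 6 (1972), 369--375.

\bibitem{DG} A. Daniilidis, P. Georgiev, Approximate convexity and submonotonicity, J. Math. Anal. Appl. 291 (2004), 292--301.

\bibitem{DGZ} R. Deville, G. Godefroy, V. Zizler, \emph{Smoothness and Renormings in Banach Spaces}, Longman, 1993.

\bibitem{FHKO} M. J. Fabian, R. Henrion, A. Y. Kruger, J. V. Outrata, Error bounds: necessary and sufficient conditions, Set-Valued Var. Anal. 18 (2010), 121--149.

\bibitem{Hof} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{HHW} L. Huang, Q. He, Z. Wei, BCQ and strong BCQ for nonconvex generalized equations with applications to metric subregularity, arXiv:1502.06317.

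\bibitem{Iof} A. D. Ioffe, Regular points of Lipschitz functions, Trans. Amer. Math. Soc. 251 (1979), 61--69.

\bibitem{IO} A. D. Ioffe, J. V. Outrata, On metric and calmness qualification conditions in subdifferential calculus, Set-Valued Anal. 16 (2008), 199--227.

\bibitem{LP} A. S. Lewis, J.-S. Pang, Error bounds for convex inequality systems, in \emph{Generalized Convexity, Generalized Monotonicity: Recent Results}, Kluwer, 1998, 75--110.

\bibitem{LMY} M. H. Li, K. W. Meng, X. Q. Yang, On error bound moduli for locally Lipschitz and regular functions, arXiv:1608.03360.

\bibitem{Mor} B. S. Mordukhovich, \emph{Variational Analysis and Generalized Differentiation I}, Springer, 2006.

\bibitem{NLT} H. V. Ngai, D. T. Luc, M. Th\'era, Approximate convex functions, J. Nonlinear Convex Anal. 1 (2000), 155--176.

\bibitem{NT} H. V. Ngai, M. Th\'era, Error bounds for systems of lower semicontinuous functions in Asplund spaces, Math. Program. 116 (2009), 397--427.

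\bibitem{Pang} J.-S. Pang, Error bounds in mathematical programming, Math. Program. 79 (1997), 299--332.

\bibitem{Rob} S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976), 497--513.

\bibitem{WTYprimal} Z. Wei, M. Th\'era, J.-C. Yao, Primal characterizations of error bounds for composite-convex inequalities, arXiv:2210.00307.

\bibitem{WTY} Z. Wei, M. Th\'era, J.-C. Yao, On error bounds of inequalities in Asplund spaces, arXiv:2311.09884.

\bibitem{WTYasp} Z. Wei, M. Th\'era, J.-C. Yao, Metric subregularity of multifunctions and applications to characterizations of Asplund spaces, arXiv:2509.11004.

\bibitem{ZN04} X. Y. Zheng, K. F. Ng, Metric regularity and constraint qualifications for convex inequalities on Banach spaces, SIAM J. Optim. 14 (2004), 757--772.

\bibitem{ZN08} X. Y. Zheng, K. F. Ng, Linear regularity for a collection of subsmooth sets in Banach spaces, SIAM J. Optim. 19 (2008), 62--76.

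\bibitem{ZN09} X. Y. Zheng, K. F. Ng, Calmness for L-subsmooth multifunctions in Banach spaces, SIAM J. Optim. 19 (2009), 1648--1673.

\end{thebibliography}
\end{document}
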